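\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bXS}{\bar{X}_S}
\newcommand{\bXL}{\bar{X}_L}
\newcommand{\hXS}{\hat{X}_S}
\newcommand{\hXL}{\hat{X}_L}
\newcommand{\DS}{\Delta_S}
\newcommand{\DL}{\Delta_L}
\newcommand{\bU}{\bar{U}}
\newcommand{\bV}{\bar{V}}
\newcommand{\bk}{\bar{k}}
\newcommand{\br}{\bar{r}}
\newcommand{\bO}{\bar{\Omega}}
\newcommand{\bT}{\bar{T}}
\newcommand{\PO}{\mathcal{P}_{\bO}}
\newcommand{\POp}{\mathcal{P}_{\bO^\perp}}
\newcommand{\PT}{\mathcal{P}_{\bT}}
\newcommand{\PTp}{\mathcal{P}_{\bT^\perp}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\nO}[1]{\|#1\|_{\operatorname{vec}(1)}}
\newcommand{\nF}[1]{\|#1\|_{\operatorname{vec}(2)}}
\newcommand{\nI}[1]{\|#1\|_{\operatorname{vec}(\infty)}}
\newcommand{\nS}[1]{\|#1\|_{2\to2}}
\newcommand{\nT}[1]{\|#1\|_{*}}
\newcommand{\eO}{\epsilon_{\operatorname{vec}(1)}}
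\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Robust Matrix Decomposition without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose a matrix is, up to a perturbation, a sparse matrix plus a low-rank
matrix.
Hsu, Kakade, and Zhang gave deterministic conditions under which $\ell_1$ and
trace norm minimization, in either constrained or regularized form, recovers
both components.
We give a short proof of their guarantees that constructs no dual certificate
and inverts no operator.
Pairing the error with its own sign pattern yields a single inequality, from
which identifiability and both recovery theorems follow.
Our hypotheses are implied by the original ones, and each of our error bounds
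is at most the original bound, constants included.
\end{abstract}

\section{Introduction}

This work concerns the recovery of a sparse matrix $\bXS$ and a low-rank
matrix $\bXL$ from an observation $Y \approx \bXS + \bXL$.
The standard example is principal component analysis in which some entries of
the data have been corrupted by errors of arbitrary size.
The usual estimators are based on the convex function
\[
g(X_S,X_L) \ := \ \lambda \nO{X_S} + \nT{X_L} ,
\]
a weighted sum of the entry-wise $1$-norm and the trace norm.
\citet{HKZ10} showed that these estimators succeed when no row or column of
$\bXS$ has too many non-zero entries and the singular vectors of $\bXL$ are
spread out.
The outliers may be placed adversarially, and may fill a fraction of order
$1/\operatorname{rank}(\bXL)$ of every row and column.

Their proof builds a dual certificate by inverting a block system of
projection operators, and bounds the pieces of the certificate in several
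norms.
This controls the error off the support of $\bXS$.
The error on the support is then handled by another inversion for the
constrained program, and by a Lagrange multiplier argument for the regularized
one.

We show that all of these steps can be omitted.
The idea is clearest when $Y = \bXS + \bXL$, so that every competing
decomposition has the form $(\bXS + M, \bXL - M)$.
Let $s$ be the $1$-norm of $M$ off the support of $\bXS$, and let $t$ be the
trace norm of the part of $M$ orthogonal to the row and column spaces of
$\bXL$.
In terms of the incoherence parameters $\alpha,\beta,\gamma$ defined below,
H\"older's inequality gives
\begin{align*}
g(\bXS+M,\bXL-M) - g(\bXS,\bXL)
& \ \geq \ 2\lambda s + t - (\lambda+\gamma) \nO{M} , \\
(1-\alpha\beta) \nO{M} & \ \leq \ s + \alpha t .
\end{align*}
Substitute the second line into the first.
The two conditions that \citeauthor{HKZ10} place on $\lambda$ turn out to say
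exactly that the resulting coefficients of $s$ and $t$ are positive, with a
prescribed margin.
A perturbation of $Y$ only adds a few terms to this computation.

\subsection{Related work}

Rank-sparsity incoherence was introduced by \citet{CSPW11}, who proved exact
recovery with a dual certificate.
The results we reprove are Theorems~1--3 of \citet{HKZ10}; all numbering refers
to the arXiv preprint.
We keep their parameters and some of their elementary steps, and prove
everything we use.
In particular, our Lemma~\ref{lemma:spread} condenses their Lemmas~2 and~8, and
the midpoint and clipping arguments in Section~\ref{section:opt1} are theirs.

The simplest earlier proof we know of for this number of outliers is that of
\citet[Theorem~3]{CJSC13}, which also allows erasures.
It builds a certificate by least squares, and gives exact recovery from
noiseless data under somewhat different conditions; it does not give the error
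bounds considered here.
\citet{ANW12} analyze a regularized program without a certificate.
They assume a bound on the entries of $\bXL$ in place of incoherence, and
their guarantees do not yield exact recovery.

Deducing recovery from the fact that the error cannot concentrate on a small
set is an old idea \citep{DS89,DH01}, now known as the null space property
\citep[Chapter~4]{FR13}.
Our key inequality, Lemma~\ref{lemma:key}, is of this kind.
Relatives of it appear in the proofs of Lemma~2.5 of \citet{CLMW11}, in
Frobenius norm, and of Lemma~13 of \citet{HKZ10}, with $\sqrt{|\supp(\bXS)|}$
in place of $\alpha$.
In both places the inequality supplements a certificate.
Our observation is that, with the coefficient $\alpha$, it replaces the
certificate at no cost in the constants.
The resulting Lemma~\ref{lemma:growth} is a sharpness bound like those that
\citet{DW23} derive from restricted isometry.
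Combining first-order optimality with completion of a square, as we do in
Section~\ref{section:opt2}, is standard for penalized least squares
\citep[e.g.,][]{KLT11}.

\subsection{Outline}

Section~\ref{section:results} states the results and checks that they contain
the original ones.
Section~\ref{section:prelim} collects standard facts about norms.
Section~\ref{section:incoherence} proves the key inequality and deduces a lower
bound on the growth of $g$, which Sections~\ref{section:opt1}
and~\ref{section:opt2} apply to the two programs.

\section{Main results} \label{section:results}

Fix an observation $Y \in \R^{m \times n}$ and a target pair $(\bXS,\bXL)$ of
matrices of the same size.
We write $\nO{\cdot}$, $\nF{\cdot}$, $\nI{\cdot}$ for the entry-wise norms,
$\nS{\cdot}$ for the spectral norm, $\nT{\cdot}$ for the trace norm, and
$\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row.

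\subsection{Optimization formulations}

Let $\lambda, \mu > 0$ and $\eO, \epsilon_* \geq 0$.
The constrained formulation is
\begin{equation} \label{eq:opt1}
\min \ g(X_S,X_L)
\quad \text{s.t.} \quad
\nO{X_S+X_L-Y} \leq \eO , \quad \nT{X_S+X_L-Y} \leq \epsilon_* ,
\end{equation}
and the regularized formulation is
\begin{equation} \label{eq:opt2}
\min \ \frac1{2\mu} \nF{X_S+X_L-Y}^2 + g(X_S,X_L) .
\end{equation}

\subsection{Identifiability conditions}

Let $\bk := |\supp(\bXS)|$, and let $\bO$ be the space of matrices that vanish
off $\supp(\bXS)$.
Let $\bXL = \bU \bar\Sigma \bV^\top$ be a compact singular value decomposition,
of rank $\br$, and put
\[
\bT \ := \ \{ \bU A^\top + B \bV^\top :
A \in \R^{n \times \br}, \ B \in \R^{m \times \br} \} .
\]
The orthogonal projector onto a subspace $\mathcal{W}$, for the inner product
$\ang{M,N} = \tr(M^\top N)$, is denoted $\mathcal{P}_{\mathcal{W}}$.
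Thus $\PO$ zeroes the entries off $\supp(\bXS)$, and
\begin{equation} \label{eq:proj}
\PT M = \bU\bU^\top M + M\bV\bV^\top - \bU\bU^\top M \bV\bV^\top ,
\qquad
\PTp M = (I-\bU\bU^\top) M (I-\bV\bV^\top) .
\end{equation}
Let $m_0$ and $n_0$ be the largest numbers of non-zero entries in a column and
in a row of $\bXS$, respectively.
For $\rho > 0$, the parameters of \citet{HKZ10} are
\begin{align*}
\alpha = \alpha(\rho) & \ := \ \max\{ \rho m_0, \ \rho^{-1} n_0 \} , \\
\beta = \beta(\rho) & \ := \ \rho^{-1} \nI{\bU\bU^\top} + \rho \nI{\bV\bV^\top}
+ \|\bU\|_{2\to\infty} \|\bV\|_{2\to\infty} , \\
\gamma & \ := \ \nI{\bU\bV^\top} .
\end{align*}

\begin{theorem} \label{theorem:ident}
If $\alpha(\rho)\beta(\rho) < 1$ for some $\rho > 0$, then
$\bO \cap \bT = \{0\}$.
\end{theorem}

This theorem and the next two rest on the following inequality, which is proved
in Section~\ref{section:key}.

\begin{lemma} \label{lemma:key}
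For all $\rho > 0$ and all $\DS, \DL \in \R^{m \times n}$,
\[
(1-\alpha\beta) \nO{\DS}
\ \leq \
\nO{\POp \DS} + \alpha \nT{\PTp \DL} + \sqrt{\bk} \, \nF{\PTp (\DS+\DL)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:ident}]
If $\DS \in \bO \cap \bT$ and $\DL = 0$, then the right-hand side in
Lemma~\ref{lemma:key} vanishes, so $\DS = 0$.
\end{proof}

\subsection{Recovery guarantees}

Given a matrix $E \in \R^{m \times n}$ and numbers $\rho > 0$ and $c > 1$, put
\[
\eta := \frac{\nS{E}}{\mu} , \qquad
\delta := \frac{\nI{E} + \nI{\PT E}}{\mu} , \qquad
h := \frac{\lambda+\gamma+\delta}{1-\alpha\beta} , \qquad
\kappa := 1 - \frac1c .
\]
Our conditions are
\begin{equation} \label{eq:cond}
\alpha\beta < 1 , \qquad
\alpha h + \eta \leq 1/c , \qquad
h \leq (1+1/c) \lambda .
\end{equation}
They follow from the conditions of \citet{HKZ10}, which in this notation read
\[
\alpha\beta < 1 , \qquad
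c\alpha\lambda \leq (1-\alpha\beta)(1-c\eta) - c\alpha\delta - c\alpha\gamma ,
\qquad
\lambda \geq
c \cdot \frac{\gamma + (2-\alpha\beta)\delta}{1-\alpha\beta-c\alpha\beta} > 0 .
\]
Indeed, dividing the second of these by $c(1-\alpha\beta)$ gives
$\alpha h + \eta \leq 1/c$.
In the third, the denominator must be positive, so
$\alpha\beta\lambda + \gamma + (2-\alpha\beta)\delta \leq
(1-\alpha\beta)\lambda/c$.
Adding $(1-\alpha\beta)\lambda$ and dividing by $1-\alpha\beta$ gives
$h + \delta \leq (1+1/c)\lambda$.

For the constrained formulation, here as in the original, the conditions are
imposed with $E = 0$ whether or not $Y = \bXS + \bXL$.
Then $\eta = \delta = 0$, and $\mu$ plays no role.

\begin{theorem} \label{theorem:opt1}
Suppose that $(\bXS,\bXL)$ is feasible for~\eqref{eq:opt1}, and
that~\eqref{eq:cond} holds with $E = 0$ for some $\rho > 0$ and $c > 1$.
Then every minimizer $(\hXS,\hXL)$ of~\eqref{eq:opt1} satisfies
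\[
\max\left\{ \nO{\hXS-\bXS} , \ \nO{\hXL-\bXL} \right\}
\ \leq \
\eO + \frac{\eO + \epsilon_*/\lambda}{\kappa(1-\alpha\beta)} .
\]
Let $b \geq \nI{\bXL}$.
If the constraint $\nI{X_L} \leq b$ is added to~\eqref{eq:opt1}, or if the
entries of $\hXL$ are clipped to $[-b,b]$ afterwards, then the same bound
holds, and also
\[
\nF{\hXL-\bXL} \ \leq \
\min\left\{ \nO{\hXL-\bXL} , \ \sqrt{2b \nO{\hXL-\bXL}} \right\} .
\]
\end{theorem}

Theorem~2 of \citet{HKZ10} has the same conclusion with the fraction multiplied
by $2-\alpha\beta > 1$.
When $Y = \bXS+\bXL$, taking $\eO = \epsilon_* = 0$ gives exact recovery.

\begin{theorem} \label{theorem:opt2}
Suppose that~\eqref{eq:cond} holds with $E = Y - (\bXS+\bXL)$ for some
$\rho > 0$ and $c > 1$.
Let $\nI{\bXS-Y} \leq b \leq \infty$, and put
\[
r_0 \ := \ \lambda^2 \bk + \tfrac12 (1+\sqrt2\,\eta)^2 \, \br .
\]
Then every minimizer $(\hXS,\hXL)$ of~\eqref{eq:opt2} subject to
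$\nI{X_S-Y} \leq b$ satisfies
\begin{align*}
\nO{\hXS-\bXS} & \ \leq \ \frac{r_0 \mu}{\kappa\lambda(1-\alpha\beta)} , \\
\nF{\hXS-\bXS} & \ \leq \
\min\left\{ \nO{\hXS-\bXS} , \ \sqrt{2b \nO{\hXS-\bXS}} \right\} , \\
\nT{\hXL-\bXL} & \ \leq \
\sqrt{2\br} \, \nF{\hXS-\bXS} + \left( \frac{r_0}{\kappa} + \br \right) \mu .
\end{align*}
\end{theorem}

In Theorem~3 of \citet{HKZ10}, the second bound is the same, and the right-hand
sides of the first and third are
\[
\frac{\br'/(\kappa\lambda) + \lambda\bk + 2\sqrt{\bk\br} + \bk\delta}
{1-\alpha\beta} \cdot \mu
\qquad \text{and} \qquad
\sqrt{2\br} \, \nF{\hXS-\bXS} + \nT{\PT E}
+ \left( \frac{\br'}{2\kappa} + 2\br \right) \mu ,
\]
where $\br' = 2\bk h (\lambda+\delta) + 2\br (1+2\eta)(2\alpha h + 1 + 2\eta)$.
Since $h \geq \lambda$, we have $r_0 \leq \br'/2$.
Hence Theorem~\ref{theorem:opt2} implies theirs.

\subsection{Examples}

\subsubsection{Many outliers}

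Suppose that at most a fraction $c_1/\br$ of each row and column is corrupted,
and that the entries of $\bU$ and $\bV$ are at most $\sqrt{c_2/m}$ and
$\sqrt{c_2/n}$ in absolute value.
With $\rho = \sqrt{n/m}$, we get $\alpha\beta \leq 3c_1c_2$ and
$\alpha\gamma \leq c_1c_2$.
If $c_1c_2 \leq 1/15$, we can choose $\lambda \in [5\gamma, 1/(3\alpha)]$.
For $E = 0$ this gives $h \leq 3\lambda/2$, so~\eqref{eq:cond} holds with
$c = 2$.
This is the regime emphasized by \citet{HKZ10}.

\subsubsection{Diagonal outliers}

Let $\bXS$ be the $n \times n$ identity and $\bXL$ the all-ones matrix, with
$n \geq 15$.
For $\rho = 1$ we have $\alpha = 1$, $\beta = 3/n$, and $\gamma = 1/n$, so the
conditions hold with $E = 0$, $\lambda = 1/3$, and $c = 2$.
Here $\bk = n$.
Thus the inequality $\bk \leq \alpha^2$, which the preprint of \citet{HKZ10}
uses in proving its Lemma~13 and Theorem~7, can fail under the hypotheses.
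Those two steps can be repaired with the bound
$\nO{\PO M} \leq \alpha \nT{M}$.
The proofs below use no relation between $\bk$ and $\alpha$.

\section{Technical preliminaries} \label{section:prelim}

\subsection{Norms and inner products}

We use H\"older's inequality for the dual pairs $(\nO{\cdot},\nI{\cdot})$,
$(\nF{\cdot},\nF{\cdot})$, and $(\nT{\cdot},\nS{\cdot})$ without comment.
For every matrix $M$,
\begin{align}
\nF{M} & \ \leq \ \min\left\{ \nO{M} , \ \sqrt{\nI{M} \nO{M}} \right\} ,
\label{eq:interp} \\
\nT{\PT M} & \ \leq \ \sqrt{2\br} \, \nF{\PT M} \ \leq \ \sqrt{2\br} \, \nF{M} .
\label{eq:rank}
\end{align}
The second line holds because matrices in $\bT$ have rank at most $2\br$.

\subsection{Subgradient inequalities}

The next lemma is the usual subgradient bound for the two norms in $g$; see
\citet{W92} for the trace norm.

\begin{lemma} \label{lemma:subgrad}
For all $M \in \R^{m \times n}$,
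\begin{align*}
\nO{\bXS+M} - \nO{\bXS} & \ \geq \ 2\nO{\POp M} - \nO{M} , \\
\nT{\bXL+M} - \nT{\bXL} & \ \geq \ \nT{\PTp M} + \ang{\bU\bV^\top, M} .
\end{align*}
\end{lemma}
\begin{proof}
By the triangle inequality on $\supp(\bXS)$, the first difference is at least
$\nO{\POp M} - \nO{\PO M}$, which equals the stated bound.
For the second, take a compact singular value decomposition
$\PTp M = U \Sigma V^\top$.
By~\eqref{eq:proj}, $\bU^\top U = 0$ and $\bV^\top V = 0$.
So $UV^\top \in \bT^\perp$ and $\nS{\bU\bV^\top + UV^\top} \leq 1$, and hence
\[
\nT{\bXL+M} \ \geq \ \ang{\bU\bV^\top + UV^\top, \bXL + M}
\ = \ \nT{\bXL} + \ang{\bU\bV^\top,M} + \nT{\PTp M} .
\qedhere
\]
\end{proof}

\section{Rank-sparsity incoherence} \label{section:incoherence}

In this section $\DS$ and $\DL$ are arbitrary matrices, and
$\Delta := \DS + \DL$.

\subsection{The key inequality} \label{section:key}

\begin{lemma} \label{lemma:spread}
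If every column of $W \in \R^{m \times n}$ has $1$-norm at most $a/\rho$, and
every row has $1$-norm at most $a\rho$, then $\nS{W} \leq a$ and
$\nI{\PT W} \leq a\beta$.
\end{lemma}
\begin{proof}
The first claim is Schur's test: for unit vectors $u$ and $v$, Cauchy--Schwarz
gives
\[
(u^\top W v)^2
\ \leq \ \Big( \sum_{i,j} |W_{ij}| u_i^2 \Big)
\Big( \sum_{i,j} |W_{ij}| v_j^2 \Big)
\ \leq \ a\rho \cdot a/\rho \ = \ a^2 .
\]
The entries of $\bU\bU^\top W$, $W\bV\bV^\top$, and
$\bU(\bU^\top W \bV)\bV^\top$ are bounded in absolute value by
\[
(a/\rho) \nI{\bU\bU^\top} , \qquad
a\rho \nI{\bV\bV^\top} , \qquad
a \|\bU\|_{2\to\infty} \|\bV\|_{2\to\infty} ,
\]
using the column bound, the row bound, and the first claim, respectively.
These sum to $a\beta$, so the second claim follows from~\eqref{eq:proj}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:key}]
Let $W := \sign(\PO \DS)$, taken entry-wise with $\sign(0) = 0$.
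Then $\nF{W} \leq \sqrt{\bk}$, and Lemma~\ref{lemma:spread} applies with
$a = \alpha$.
Since $\DS = \PT\DS - \PTp\DL + \PTp\Delta$,
\begin{align*}
\nO{\PO\DS} \ = \ \ang{W,\DS}
& \ = \ \ang{\PT W,\DS} - \ang{W,\PTp\DL} + \ang{W,\PTp\Delta} \\
& \ \leq \ \alpha\beta \nO{\DS} + \alpha \nT{\PTp\DL}
+ \sqrt{\bk} \, \nF{\PTp\Delta} .
\end{align*}
Add $\nO{\POp\DS}$ to both sides and rearrange.
\end{proof}

\subsection{Growth of the objective}

\begin{lemma} \label{lemma:growth}
Let $E$ be any matrix for which~\eqref{eq:cond} holds.
Put $p := \nF{\PT\Delta}$, $q := \nF{\PTp\Delta}$, and $t := \nT{\PTp\DL}$.
Then
\begin{multline} \label{eq:growth}
\kappa \max\left\{ \lambda(1-\alpha\beta)\nO{\DS} , \ t \right\} \\
\leq \ g(\bXS+\DS,\bXL+\DL) - g(\bXS,\bXL) - \mu^{-1}\ang{E,\Delta}
+ (1+\sqrt2\,\eta)\sqrt{\br} \, p + 2\lambda\sqrt{\bk} \, q .
\end{multline}
\end{lemma}
\begin{proof}
Let $s := \nO{\POp\DS} + \sqrt{\bk} \, q$, so that Lemma~\ref{lemma:key} reads
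$(1-\alpha\beta)\nO{\DS} \leq s + \alpha t$.
The matrix $\bU\bV^\top$ lies in $\bT$ and has Frobenius norm $\sqrt{\br}$, so
\[
\ang{\bU\bV^\top,\DL}
\ = \ \ang{\bU\bV^\top,\PT\Delta} - \ang{\bU\bV^\top,\DS}
\ \geq \ -\sqrt{\br} \, p - \gamma\nO{\DS} .
\]
By~\eqref{eq:rank} and the bound $\nI{\PTp E} \leq \mu\delta$,
\[
\ang{E,\Delta}
\ = \ \ang{E,\PT\Delta} + \ang{\PTp E,\DS} + \ang{E,\PTp\DL}
\ \leq \ \mu \left( \eta\sqrt{2\br} \, p + \delta\nO{\DS} + \eta t \right) .
\]
Lemma~\ref{lemma:subgrad} and these two estimates show that the right-hand side
of~\eqref{eq:growth} is at least
\begin{align*}
2\lambda s + (1-\eta) t - (\lambda+\gamma+\delta)\nO{\DS}
& \ \geq \ (2\lambda-h) s + (1-\eta-\alpha h) t
&& \text{(Lemma~\ref{lemma:key})} \\
& \ \geq \ \kappa (\lambda s + t)
&& \text{(conditions~\eqref{eq:cond})} .
\end{align*}
Clearly $\lambda s + t \geq t$.
Since $\alpha\lambda \leq \alpha h \leq 1$, we also have
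$\lambda s + t \geq \lambda(s+\alpha t) \geq \lambda(1-\alpha\beta)\nO{\DS}$.
\end{proof}

\section{Analysis of constrained formulation} \label{section:opt1}

We move the minimizer to a nearby pair with the same sum as the target.
For such a pair, the last three terms of~\eqref{eq:growth} vanish.

\begin{proof}[Proof of Theorem~\ref{theorem:opt1}]
Define $M$ and $N$ by $\hXS - \bXS = N + M$ and $\hXL - \bXL = N - M$.
Then $2N = (\hXS+\hXL-Y) - (\bXS+\bXL-Y)$.
Both pairs are feasible, so $\nO{N} \leq \eO$ and $\nT{N} \leq \epsilon_*$.
Apply Lemma~\ref{lemma:growth} with $(\DS,\DL) = (M,-M)$ and $E = 0$, and then
use the triangle inequality and $g(\hXS,\hXL) \leq g(\bXS,\bXL)$:
\[
\kappa\lambda(1-\alpha\beta)\nO{M}
\ \leq \ g(\hXS-N,\hXL-N) - g(\bXS,\bXL)
\ \leq \ \lambda\eO + \epsilon_* .
\]
The first bound follows because $\nO{N \pm M} \leq \eO + \nO{M}$.

If the constraint $\nI{X_L} \leq b$ is added, the target stays feasible and the
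argument is unchanged.
Clipping $\hXL$ to $[-b,b]$ increases the error in no entry, so it also
preserves the first bound.
In both cases $\nI{\hXL-\bXL} \leq 2b$, and~\eqref{eq:interp} gives the second
bound.
\end{proof}

\section{Analysis of regularized formulation} \label{section:opt2}

Here the squared loss absorbs the last three terms of~\eqref{eq:growth}.

\begin{proof}[Proof of Theorem~\ref{theorem:opt2}]
Let $\DS := \hXS-\bXS$ and $\DL := \hXL-\bXL$, and define $\Delta,p,q,t$ as in
Section~\ref{section:incoherence}.
Note that $\hXS+\hXL-Y = \Delta - E$.
The feasible set is convex and contains the target, so
$(\hXS-\tau\DS, \hXL-\tau\DL)$ is feasible for $0 < \tau \leq 1$.
Optimality of $(\hXS,\hXL)$ and convexity of $g$ give
\[
\tau \left( g(\hXS,\hXL) - g(\bXS,\bXL) \right)
\ \leq \
\frac{\nF{\Delta-E-\tau\Delta}^2 - \nF{\Delta-E}^2}{2\mu} .
\]
Dividing by $\tau$ and letting $\tau \to 0$, we obtain
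\[
g(\hXS,\hXL) - g(\bXS,\bXL) - \mu^{-1}\ang{E,\Delta}
\ \leq \ -\frac{\nF{\Delta}^2}{\mu} \ = \ -\frac{p^2+q^2}{\mu} .
\]
Insert this in~\eqref{eq:growth}, along with the AM--GM inequalities
\[
(1+\sqrt2\,\eta)\sqrt{\br} \, p
\ \leq \ \frac{(1+\sqrt2\,\eta)^2 \, \br\mu}{2} + \frac{p^2}{2\mu}
\qquad \text{and} \qquad
2\lambda\sqrt{\bk} \, q \ \leq \ \lambda^2\bk\mu + \frac{q^2}{\mu} .
\]
The result is
\begin{equation} \label{eq:final}
\kappa \max\left\{ \lambda(1-\alpha\beta)\nO{\DS} , \ t \right\}
+ \frac{p^2}{2\mu} \ \leq \ r_0 \mu ,
\end{equation}
which contains the first bound.
The second follows from~\eqref{eq:interp}, since
$\nI{\DS} \leq \nI{\hXS-Y} + \nI{\bXS-Y} \leq 2b$.

For the third, write $\DL + \PT\DS = \PTp\DL + \PT\Delta$.
By~\eqref{eq:rank}, AM--GM, and~\eqref{eq:final} with $\kappa \leq 1$,
\begin{equation} \label{eq:trace}
\nT{\DL + \PT\DS}
\ \leq \ t + \sqrt{2\br} \, p
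\ \leq \ t + \frac{p^2}{2\mu} + \br\mu
\ \leq \ \left( \frac{r_0}{\kappa} + \br \right) \mu .
\end{equation}
The triangle inequality and $\nT{\PT\DS} \leq \sqrt{2\br} \, \nF{\DS}$ finish
the proof.
\end{proof}

\begin{remark}
When restating their theorem, \citet{HKZ10} also estimate
$\|\DL\|_{\flat(\rho)}$, the supremum of $\ang{W,\DL}$ over the matrices $W$ of
Lemma~\ref{lemma:spread} with $a = 1$.
That lemma gives $\|\DL\|_{\flat(\rho)} \leq \nT{\DL}$.
Writing $\ang{W,\DL} = \ang{W,\DL+\PT\DS} - \ang{\PT W,\DS}$ and
using~\eqref{eq:trace}, it also gives
$\|\DL\|_{\flat(\rho)} \leq \beta\nO{\DS} + (r_0/\kappa + \br)\mu$.
\end{remark}

\end{document}
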